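# Limits on Overrun Guarantees for Agents with Memoryless Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent that draws on a consumable resource needs some assurance that it will not run out. Dolgov and Durfee obtain one from a linear program that holds expected consumption to a fraction $p$ of the budget, so that Markov's inequality bounds the overrun probability by $p$. We show that, for stationary randomized policies that must also meet a sufficiently large constant number of other expected-cost constraints, this is the best polynomial-time guarantee unless P = NP. Reaching $p-\varepsilon$ is NP-hard even when a deterministic policy consumes exactly the fraction $p$ on every run. We then allow the other constraints to be exceeded by a factor $\beta$. For integer costs written in unary, and a budget that is an integer $t\ge2$ times an amount that some feasible policy never exceeds, the threshold becomes exactly $1/(1+\beta+\dots+\beta^{t-1})$. With a single resource and rewards of both signs, it is NP-hard to improve on Markov's bound $1/t$ by more than a factor of $e$ while preserving the reward.

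## 1 Introduction

Consider a rover that chooses its actions from a table indexed by its current state and keeps no record of the energy it has spent. Its designer wants the battery to fail on at most one mission in twenty. Dolgov and Durfee [5, 6] meet this requirement by planning to use only a twentieth of the battery on average. They point out that this can be very conservative, and it is natural to expect that a better algorithm would do much better. Suppose, for instance, that some table uses a twentieth of the battery on *every* mission, so that it never comes close to failing. Can we then efficiently find a table that fails on only 4% of missions?

We prove that we cannot, unless P = NP, if the rover must also respect bounds on other resources. We consider three kinds of agents.

1. **The other bounds are rigid (section 3).** Take any two distinct cost distributions with the same mean, finite support, and rational values and probabilities. It is NP-hard to tell whether a feasible deterministic policy produces the first, or every feasible stationary policy nearly produces the second. The horizon and the number of resources are constants. The optimality of Markov's inequality is a special case.
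2. **The other bounds can be exceeded by a factor $\beta$ (section 4).** Suppose that costs are unary integers and that some feasible policy never uses more than $1/t$ of the budget, for an integer $t\ge2$. The optimal guarantee is then $1/(1+\beta+\dots+\beta^{t-1})$. We give a hardness proof and a matching linear program.
3. **There are no other resources (section 5).** If rewards may have both signs and no reward may be sacrificed, it is NP-hard to improve the bound $1/t$ by more than a factor of $e$.

Each reduction also yields an explicit problem in which the lower bound holds for all stationary policies, with no complexity assumption, although one bit of memory avoids it.

Earlier work has shown that probabilistic constraints are hard to handle exactly. Haase and Kiefer [9] classify exact budget problems with binary costs, and Lu and Yi [15] prove NP-hardness of exact deterministic planning. Such results leave room for approximation. Indeed, McMahan [16] gives a bicriteria approximation scheme for finite horizons and a constant number of constraints, using policies with memory. It is also known that a stationary policy can match the expected costs of a policy with memory without matching their distribution [13], and that memoryless policies can be inadequate under hard budgets [17]. The closest inapproximability result we know is that of Gan and Mandal [8]. It concerns stationary policies under constraints on expected continuation costs, and gives hardness for some constant error. To our knowledge, no tight threshold was known for the overrun probability of stationary policies.

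Section 2 describes the model and a component shared by all of our reductions. Sections 3 to 5 treat the three kinds of agents in turn.

## 2 The Model

### 2.1 Constrained Markov Decision Problem

We use the transient constrained MDPs (CMDPs) of [6]. There are finitely many states and actions, and the initial distribution is $\boldsymbol\alpha$. Action $a$ in state $i$ earns $r_{ia}$ and leads to state $j$ with probability $p^a_{ij}$. With the remaining probability the run ends. An *absorbing* state has one action, which ends the run. We assume that every policy has a finite expected lifetime from every state, and write $V(\pi)$ for the expected total reward.

One resource is *critical*. It has costs $c_{ia}\ge0$, total consumption $C$, and a budget $q$. The event $C\ge q$ is an *overrun*. There are also $K$ *side resources*, with costs $c^k_{ia}\ge0$, totals $C^k$, and bounds $q^k$. A policy is *$\beta$-feasible* if

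$$E[C^k]\le\beta q^k\qquad(k=1,\dots,K),$$

and *feasible* if this holds with $\beta=1$.

A general policy may randomize and depend on the history. A *stationary* policy may randomize but depends only on the current state. A *deterministic* policy is stationary and does not randomize.

### 2.2 Linear Programming Approximation

The approximation of [6, section 4.3] is the following program over occupancy measures:

$$\max\sum_{i,a}x_{ia}r_{ia}\ \left|\ \begin{array}{l}\sum_a x_{ja}-\sum_{i,a}x_{ia}p^a_{ij}=\alpha_j,\\ \sum_{i,a}x_{ia}c_{ia}\le pq,\\ \sum_{i,a}x_{ia}c^k_{ia}\le q^k,\quad x_{ia}\ge0.\end{array}\right.\tag{1}$$

Every occupancy measure belongs to a stationary policy [1]. Hence, if any feasible policy $\sigma$ has $E[C]\le pq$, then (eq. 1) returns a feasible stationary policy $\pi$ with

$$V(\pi)\ge V(\sigma),\qquad P_\pi(C\ge q)\le p.\tag{2}$$

This is the guarantee whose optimality we study.

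In all of our hard instances, each side total $C^k$ is 0 or 1. The side constraints can therefore be read as probabilistic constraints $P(C^k\ge1)\le q^k$, and the instances have exactly the form of problem (16) in [6].

### 2.3 Crossings

Let $\mathcal F$ be a nonempty family of nonempty subsets of a finite ground set. Call it *splittable* if some 2-coloring of the ground set leaves no member monochromatic. Call it *far* if every 2-coloring leaves at least a tenth of the members monochromatic.

Håstad [10] proved that, for every $\delta>0$, it is NP-hard to distinguish splittable families of 4-element sets from those in which no coloring splits more than a fraction $7/8+\delta$ of the sets. In particular, it is NP-hard to distinguish splittable families from far ones.

A *crossing* built from $\mathcal F$ is a group of states with two entrances and two exits:

- An agent sent to entrance $j\in\{1,2\}$ lands in a state $(F,j)$, where $F\in\mathcal F$ is uniformly random.
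- In state $(F,j)$ it chooses an element $\xi\in F$ and moves to a state $\xi$, which is shared by both entrances.
- In state $\xi$ it chooses exit 1 or exit 2.

These actions have no costs or rewards. The agent *goes straight* if its exit has the same number as its entrance. For a stationary policy, let $s_j$ be the probability of going straight from entrance $j$. Encoding a Boolean variable as a shared decision is a standard device in hardness proofs for memoryless policies [14].

**Lemma 1** *If $\mathcal F$ is splittable, some deterministic policy always goes straight. If $\mathcal F$ is far, every stationary policy satisfies*

$$(1-s_1)+(1-s_2)\ge\tfrac1{20}.\tag{3}$$

**Proof:** Given a splitting with colors 1 and 2, choose an element of color $j$ in state $(F,j)$. In state $\xi$, choose the exit numbered by the color of $\xi$.

For the second claim, give $\xi$ color 1 if the policy takes exit 1 there with probability above $1/2$, and color 2 otherwise. If all of $F$ has color 2, an agent in $(F,1)$ fails to go straight with probability at least $1/2$. If all of $F$ has color 1, the same holds in $(F,2)$. At least a tenth of the sets are of one of these two kinds. ■

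Below, "it is NP-hard to tell (Y) from (N)" means that, for fixed values of the theorem's parameters, a polynomial-time construction maps splittable families to CMDPs satisfying (Y) and far families to CMDPs satisfying (N). Each use of a crossing is a fresh copy. Two remarks apply to all of the constructions.

First, they also rule out algorithms that *find* policies. Only a constant number of values of the accumulated critical cost matter in each instance. A proposed stationary policy can therefore be evaluated in polynomial time, by solving a linear system on pairs of a state and an accumulated cost.

Second, an agent that remembers its last entrance can go straight for any $\mathcal F$. The family $\mathcal F_0=\{\{\xi\}\}$ is far. Using $\mathcal F_0$ thus gives a fixed CMDP in which (N) holds, while a policy with one bit of memory performs as in (Y).

## 3 Rigid Side Constraints

### 3.1 Example

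An agent starts on one of two tracks, each with probability $1/2$. The tracks meet in a crossing built from $\mathcal F_0$, and going straight means changing tracks. The first track charges $1/2$ before the crossing and $1/2$ after it, while the second is free. Side constraints require the agent to finish on each track with probability at most $1/2$.

An agent that goes straight always pays $1/2$. A feasible stationary policy must toss a fair coin at $\xi$, so it overruns the budget $q=1$ with probability $1/4$. Markov's inequality allows $1/2$.

To close this gap, we must force a stationary agent to *stay* on its side. We replace each track by a wide block of tracks. An agent that goes straight crosses the blocks at constant speed, whereas a stationary agent only diffuses. The same contrast underlies the lifted Markov chains of [2, 4].

### 3.2 Complexity

**Theorem 1** *Let $u_0,\dots,u_{b-1}$ and $v_0,\dots,v_{b-1}$ be lists of nonnegative rationals with equal sums. Let $\mu$ and $\nu$ be the distributions of a uniformly chosen entry of each list, and let $\varepsilon>0$ be smaller than their total variation distance. For some $\eta>0$, it is NP-hard to tell (Y) from (N):*

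> *(Y) Under some feasible deterministic policy, $C$ has distribution exactly $\mu$.*
>
> *(N) Under every $(1+\eta)$-feasible stationary policy, the distribution of $C$ is within total variation distance $\varepsilon$ of $\nu$.*

*The instances have no rewards. Their horizon, the number of side resources, and $\eta$ depend only on $b$ and $\varepsilon$. The state determines the time, so (N) also covers time-dependent Markov policies.*

We first bound the speed of diffusion. The rates may vary arbitrarily with place and time, because the policy chooses them.

**Lemma 2** *Let $Y_0$ be uniform on $\{1,\dots,n\}$. Suppose that each step of a Markov chain $Y$ is specified by disjoint pairs $\{k,k+1\}$, each with its own number $s\in[0,39/40]$. From either member of a pair, the chain moves to the other with probability $s$. In all other cases it stays in place. Then*

$$E[(Y_\tau-Y_0)^2]\le n\sqrt{10\tau}.$$

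**Proof:** The transition matrices are symmetric, so every $Y_m$ is uniform. Fix $\tau$ and put $g_m(k)=E[Y_\tau-Y_m\mid Y_m=k]$, so that $g_\tau=0$.

Consider a pair used in the step from $m-1$ to $m$, and let $\Delta=1+g_m(k+1)-g_m(k)$. Then

$$g_{m-1}(k)=g_m(k)+s\Delta,\qquad g_{m-1}(k+1)=g_m(k+1)-s\Delta.$$

In passing from $g_m$ to $g_{m-1}$, the sum of the two squares increases by

$$2s\Delta-2s(1-s)\Delta^2\le\frac{s}{2(1-s)}\le20.$$

There are at most $n/2$ pairs, and unpaired coordinates do not change. Hence $E[g_0(Y_0)^2]\le10\tau$.

Let $\bar Y_m=Y_m-(n+1)/2$. Since $E[\bar Y_\tau^2]=E[\bar Y_0^2]$ and $|\bar Y_0|\le n/2$,

$$E[(Y_\tau-Y_0)^2]=-2E[\bar Y_0\,g_0(Y_0)]\le n\sqrt{10\tau}.\qquad■$$

**Proof of Theorem 1:** Let $Z>0$ be the common sum of the lists, and let $L$ be a large integer. Create $n=bL$ tracks, divided into blocks $0,\dots,b-1$ of $L$ consecutive tracks. The agent starts on a uniformly random track.

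The run consists of *rounds*. In a round, some disjoint pairs of adjacent tracks $k,k+1$ are joined by crossings. Track $k$ feeds entrance 1 and is fed by exit 2. Track $k+1$ feeds entrance 2 and is fed by exit 1. Going straight therefore exchanges the two tracks. An unpaired track passes through two dummy states, so that all tracks take equally long.

Every permutation of $n$ positions is a product of $n$ rounds of disjoint adjacent exchanges, by odd-even transposition sorting [12, section 5.3.4]. Fix $n$ rounds that realize the shift $k\mapsto k+L\pmod n$, and repeat them $b-1$ times.

Let $(\tau,k)$ be the state on track $k$ after $\tau$ rounds, for $0\le\tau\le(b-1)n$. It has one action, and it is absorbing if $\tau=(b-1)n$. We assign costs as follows.

1. Each state $(\tau,k)$ uses one unit of its own side resource, whose bound is $1/n$.
2. For $m=0,\dots,b-1$, call $\tau=mn$ the $m$-th *checkpoint*. If $k$ lies in block $j$, the state $(mn,k)$ has critical cost $u_{j-m}v_j/Z$, with indices modulo $b$. All other critical costs are zero.

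Suppose that $\mathcal F$ is splittable, and let the agent always go straight. Its track is uniform after every round, so the policy is feasible. If it starts in block $i$, it is in block $i+m$ at checkpoint $m$ and pays $\sum_m u_iv_{i+m}/Z=u_i$ in total. This proves (Y).

Suppose that $\mathcal F$ is far. An agent that is in block $j$ at every checkpoint pays $\sum_m u_{j-m}v_j/Z=v_j$. It therefore suffices to show that, with probability at least $1-\varepsilon$, the agent is in its starting block at every checkpoint.

Fix a $(1+\eta)$-feasible stationary policy, and let $X_\tau$ be the track after $\tau$ rounds. The probabilities $P(X_\tau=k)$ are at most $(1+\eta)/n$ and sum to 1 over $k$, so each is within $\eta$ of $1/n$.

Consider a crossing whose entrances are used with probabilities $f_1$ and $f_2$. It changes the probability of track $k$ by $f_2s_2-f_1s_1$, so $|f_1s_1-f_2s_2|\le2\eta$. Replacing $f_1$ and $f_2$ by $1/n$ gives

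$$|s_1-s_2|\le4n\eta.$$

Define a chain $Y$ by replacing both $s_1$ and $s_2$ with their minimum at every crossing. By (eq. 3), this minimum is at most $39/40$, so Lemma 2 applies to $Y$. There are fewer than $bn$ rounds, so $X$ and $Y$ can be coupled to agree throughout except with probability $4bn^2\eta$. Set $\eta=\varepsilon/(8bn^2)$, which makes this $\varepsilon/2$.

Let $\ell=\lfloor\varepsilon L/8\rfloor$. The probability that $Y_0$ is among the first $\ell$ or last $\ell$ tracks of its block is at most $\varepsilon/4$. From any other track, leaving the block requires a displacement greater than $\ell$. By Lemma 2 and a union bound, the probability of such a displacement at some checkpoint is at most

$$\frac{bn\sqrt{10bn}}{\ell^2}=O(L^{-1/2}),$$

where the implied constant depends only on $b$ and $\varepsilon$. Choose $L$ to make this at most $\varepsilon/4$. The three errors sum to at most $\varepsilon$, which proves (N). ■

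For the next statement, let $\mathrm{CVaR}_p$ be the mean of $C$ over its worst fraction $p$ of outcomes. Since $E[C]\le\mathrm{CVaR}_p\le E[C]/p$, minimizing expected cost approximates the minimum of $\mathrm{CVaR}_p$ within a factor of $1/p$.

**Corollary 1** *Fix rationals $p\in(0,1)$, $M\ge1$, and $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm that outputs feasible stationary policies can do any of the following:*

*(a) achieve $P(C\ge q)\le p-\varepsilon$ whenever some feasible deterministic policy has $C=pq$ on every run;*

*(b) achieve $P(C\ge Mq)\le1-\varepsilon$ whenever some feasible deterministic policy has $P(C\ge q)\le\varepsilon$;*

*(c) approximate the least $\mathrm{CVaR}_p$ of a feasible stationary policy within a factor of $1/p-\varepsilon$.*

*This remains true for a suitable constant horizon and constant number of side resources, even if the output need only be $(1+\eta)$-feasible for a small constant $\eta>0$.*

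**Proof:** Take $q=1$ and apply Theorem 1 with an accuracy $\varepsilon'<p^2\varepsilon$.

For (a) and (c), choose $b$ so that $pb$ is an integer. Let every $u_i$ equal $p$, and let $v$ have $pb$ ones and zeros elsewhere. In case (Y), $C=p$ and $\mathrm{CVaR}_p=p$. In case (N), $P(C\ge1)\ge p-\varepsilon'>p-\varepsilon$, and $\mathrm{CVaR}_p\ge1-\varepsilon'/p>p(1/p-\varepsilon)$.

For (b), take $b\ge1/\varepsilon$, $u=(bM,0,\dots,0)$, and $v=(M,\dots,M)$. ■

Part (a) says that the guarantee (eq. 2) is optimal. Part (b) contrasts with the approximation scheme that is available to agents with memory [16].

## 4 Relaxed Side Constraints

The tolerance $\eta$ in Theorem 1 is small. A designer might accept a substantial excess on the side resources in return for a safer critical resource. We now determine how much safety this buys.

### 4.1 Complexity

**Theorem 2** *Fix an integer $t\ge2$ and a rational $\beta\ge1$. Let*

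$$w=\frac1{1+\beta+\dots+\beta^{t-1}},$$

*and let $0<\varepsilon<w$. For CMDPs with no rewards, costs in $\{0,1\}$, and $t$ side resources, it is NP-hard to tell (Y) from (N):*

> *(Y) Some feasible deterministic policy has $C\le1$ on every run.*
>
> *(N) Every $\beta$-feasible stationary policy has $P(C\ge t)\ge w-\varepsilon$.*

The proof uses a structure that a stationary agent can traverse cheaply in either direction, but not in both.

A *shaft* is a stack of $N$ crossings, numbered $1,\dots,N$ from the top. Level 0 lies above the first crossing, and level $m$ lies just below crossing $m$. The connections are as follows.

- A *descent* through level $m-1$ sends the agent to entrance 1 of crossing $m$. An *ascent* through level $m$ sends it to entrance 2 of crossing $m$.
- Exit 1 of crossing $m$ is a descent through level $m$. Exit 2 is an ascent through level $m-1$.
- Whenever the agent is sent to an entrance, with probability $\zeta=1/N^2$ it instead *breaks down* and moves to an absorbing state.

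A *passage* begins at the top with a descent through level 0, or at the bottom with an ascent through level $N$. It ends at the top with an ascent through level 0, at the bottom with a descent through level $N$, or in a breakdown. An agent that always goes straight reaches the opposite end except with probability at most $1/N$.

**Lemma 3** *Let $\mathcal F$ be far, and fix a stationary policy in a transient CMDP that contains a shaft. Let $D$ be the expected number of passages from top to bottom, $U$ the expected number from bottom to top, and $\Lambda$ the probability of a breakdown in this shaft. Then*

$$\min(D,U)\le121\Lambda.$$

**Proof:** The argument adapts the rule for resistors in series [7] to a chain that need not be reversible.

Let $h_m^\uparrow$ and $h_m^\downarrow$ be the probabilities that the current passage ends at the top, immediately after an ascent and a descent through level $m$, respectively. Thus $h_0^\uparrow=1$ and $h_N^\downarrow=0$. To reach the top, the agent must ascend through each level above it. Stationarity therefore gives $h_m^\downarrow\le h_m^\uparrow\le h_{m-1}^\uparrow$. Put

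$$G_m=h_{m-1}^\uparrow-h_m^\downarrow\ \ge\ h_m^\uparrow-h_m^\downarrow\ \ge\ 0\qquad(1\le m\le N).$$

We first bound $\sum_mG_m$. With $s_1$ and $s_2$ taken at crossing $m$,

$$h_{m-1}^\downarrow=(1-\zeta)\big(h_m^\downarrow+(1-s_1)G_m\big),\qquad h_m^\uparrow=(1-\zeta)\big(h_{m-1}^\uparrow-(1-s_2)G_m\big).$$

Both quantities multiplied by $1-\zeta$ lie in $[0,1]$. Using (eq. 3), we get

$$\frac{G_m}{20}\le(h_{m-1}^\downarrow-h_m^\downarrow)+(h_{m-1}^\uparrow-h_m^\uparrow)+\zeta.$$

Summing over $m$ yields

$$\sum_mG_m\le20(2+N\zeta)\le60.\tag{4}$$

Next, let $x_m$ be the expected number of times the agent is sent to an entrance of crossing $m$. Then $\sum_mx_m=N^2\Lambda$, and the expected number of descents through level $m$ is at most $x_m$. Fix $m$ and drop it from the subscripts of $h$.

Let $\theta$ be the probability that a descent through level $m$ is followed, in the same passage, by an ascent through it. Then $h^\downarrow=\theta h^\uparrow$. Every passage from top to bottom contains a descent that is not so followed, so $D\le x_m(1-\theta)$. Consequently,

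$$Dh^\uparrow\le x_m(h^\uparrow-h^\downarrow)\le x_mG_m.\tag{5}$$

After an ascent through level $m$, one of three events happens first: the agent reaches the top, descends through level $m$, or breaks down. Let their probabilities be $\psi$, $\chi$, and $\omega$. From $\psi+\chi+\omega=1$ and $h^\uparrow=\psi+\chi h^\downarrow$, we obtain

$$\psi(1-h^\uparrow)=\omega h^\uparrow+\chi(h^\uparrow-h^\downarrow).$$

Let $A$ be the expected number of ascents through level $m$. Counting these ascents by what follows them gives $U\le A\psi$, $A\chi\le x_m$, and $A\omega\le\Lambda$. Multiplying the last identity by $A$ therefore gives

$$U(1-h^\uparrow)\le\Lambda+x_mG_m.\tag{6}$$

Adding (eq. 5) and (eq. 6) shows that $\min(D,U)-\Lambda\le2x_mG_m$ for every $m$. If the left side is not positive, we are done. Otherwise, by the Cauchy–Schwarz inequality and (eq. 4),

$$N^2\,\frac{\min(D,U)-\Lambda}{2}\le\Big(\sum_m\sqrt{x_mG_m}\Big)^2\le60N^2\Lambda.\qquad■$$

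**Proof of Theorem 2:** Create work states $z_1,\dots,z_t$, each with a single action of critical cost 1. No other action has a critical cost. The state $z_t$ is absorbing.

For each $j<t$, create a shaft of length $N\ge246\beta/\varepsilon$. The action in $z_j$ starts a passage at the bottom of shaft $j$. Any passage that ends at the bottom of shaft $j$ leads to $z_{j+1}$. Any passage that ends at its top leads to an absorbing state $o_j$. Every cycle carries a risk of breakdown, so the CMDP is transient.

The agent starts in $z_1$ with probability $w$, and at the top of shaft $j$ with probability $w\beta^j$. These probabilities sum to 1. The $t$ side constraints are

$$P(\text{reach }o_j)\le w\beta^{j-1}\quad(1\le j<t),\qquad P(\text{breakdown})\le2/N.\tag{7}$$

Suppose that $\mathcal F$ is splittable, and let the agent always go straight. Barring a breakdown, an agent that starts in $z_1$ works once and climbs to $o_1$. One that starts at the top of shaft $j$ descends, works once in $z_{j+1}$, and then either climbs to $o_{j+1}$ or, if $j+1=t$, stops. No run has more than two passages. Thus (eq. 7) holds and $C\le1$, which proves (Y).

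Suppose that $\mathcal F$ is far, and fix a $\beta$-feasible stationary policy. Let $D_j$, $U_j$, and $\Lambda_j$ be the quantities of Lemma 3 for shaft $j$. Counting the passages that end at its top gives

$$w\beta^j-D_j-\Lambda_j+U_j\ \le\ P(\text{reach }o_j)\ \le\ w\beta^j.$$

Hence $U_j\le D_j+\Lambda_j$, and so

$$U_j\le\min(D_j,U_j)+\Lambda_j\le122\Lambda_j.$$

An agent that starts in $z_1$ visits all $t$ work states unless it breaks down or completes a passage from bottom to top. Therefore

$$P(C\ge t)\ge w-\sum_j(U_j+\Lambda_j)\ge w-123\cdot\frac{2\beta}{N}\ge w-\varepsilon.\qquad■$$

With $\beta=1$, this shows that $t$ side resources already suffice to make (eq. 2) optimal at $p=1/t$.

### 4.2 Algorithm

To match Theorem 2, we weight each visit exponentially in the cost incurred before it. This is the classical treatment of exponential utility, due to Howard and Matheson [11] and, in linear programming form, to Denardo and Rothblum [3]. What we use here is that the weighted measure also controls the unweighted side costs.

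Let the critical costs be integers, let $B\ge1$ be an integer, and let $\lambda\ge1$ be rational. Write $[m]=1+\lambda+\dots+\lambda^{m-1}$, with $[0]=0$. Let $V^*_i$ be the optimal unconstrained value of state $i$, let $V^*=\sum_i\alpha_iV^*_i$, and define

$$d_{ia}=V_i^*-r_{ia}-\sum_jp^a_{ij}V_j^*\ \ge0.$$

The flow equations in (eq. 1) imply that a policy $\pi$ with occupancy measure $x$ has $V^*-V(\pi)=\sum_{i,a}x_{ia}d_{ia}$. We solve

$$\min\sum_{i,a}y_{ia}d_{ia}\ \left|\ \begin{array}{l}\sum_ay_{ja}-\sum_{i,a}y_{ia}\lambda^{c_{ia}}p^a_{ij}=\alpha_j,\\ \sum_{i,a}y_{ia}[c_{ia}]\le[B],\\ \sum_{i,a}y_{ia}c^k_{ia}\le\lambda^Bq^k,\quad y_{ia}\ge0.\end{array}\right.\tag{8}$$

We then put $y_i=\sum_ay_{ia}$ and $\pi_{ia}=y_{ia}/y_i$, choosing actions arbitrarily where $y_i=0$. The program has polynomial size when $B$ and the critical costs are written in unary. For $\lambda=1$ it is (eq. 1) with $pq=B$.

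**Theorem 3** *Let $\beta=\lambda^B$. Suppose that some feasible policy $\sigma$, possibly with memory, has $C\le B$ with probability 1. Then (eq. 8) has an optimal solution. The resulting stationary policy $\pi$ is $\beta$-feasible and satisfies $V^*-V(\pi)\le\beta\,(V^*-V(\sigma))$. Moreover, for every integer $t\ge1$,*

$$P_\pi(C\ge tB)\le\frac1{1+\beta+\dots+\beta^{t-1}}.$$

**Proof:** Let $C_\tau$ be the critical cost incurred before step $\tau$. For any policy $\rho$, let $x^\rho$ be its occupancy measure and define

$$y^\rho_{ia}=E_\rho\sum_\tau\lambda^{C_\tau}\,\mathbf 1\{\text{step }\tau\text{ executes }a\text{ in }i\}.$$

Clearly $x^\rho\le y^\rho$. Since $[m+c]=[m]+\lambda^m[c]$, telescoping along a run gives

$$\sum_{i,a}y^\rho_{ia}[c_{ia}]=E_\rho\big([C]\big).\tag{9}$$

For $\sigma$ we have $y^\sigma\le\beta x^\sigma$, so $y^\sigma$ is finite and satisfies the side constraints of (eq. 8). It satisfies the equalities by conditioning on the previous step, and the remaining constraint by (eq. 9). The objective is nonnegative, so an optimal solution $y$ exists. Its value is at most $\beta(V^*-V(\sigma))$.

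Let $Q_{ij}=\sum_a\pi_{ia}\lambda^{c_{ia}}p^a_{ij}$. The row vector $\mathbf y=(y_i)$ satisfies $\mathbf y=\boldsymbol\alpha+\mathbf yQ$. Iterating and using nonnegativity gives $\mathbf y\ge\sum_{\tau\ge0}\boldsymbol\alpha Q^\tau$. The right side is the vector of weighted state visits under $\pi$. Therefore

$$x^\pi_{ia}\le y^\pi_{ia}\le y_{ia}.$$

Because $c^k_{ia}$ and $d_{ia}$ are nonnegative, this proves $\beta$-feasibility and the bound on the reward. By (eq. 9), it also gives $E_\pi([C])\le[B]$. Hence

$$P_\pi(C\ge tB)\le\frac{[B]}{[tB]}=\frac1{1+\beta+\dots+\beta^{t-1}}.\qquad■$$

For $B=1$ and $\lambda=\beta$, this matches Theorem 2. If a prescribed $\beta$ is not the $B$-th power of a rational, taking $\lambda$ slightly below $\beta^{1/B}$ comes within any fixed $\varepsilon$ of the same bound.

### 4.3 Example

For the rover of the introduction, $t=20$. Theorems 2 and 3 give the following thresholds.

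| Allowed excess on side resources | Optimal overrun guarantee |
|---|---|
| none | 5% |
| 10% | 1.75% |
| 25% | 0.29% |
| 50% | 0.015% |

With no excess, the optimal guarantee decays as $1/t$. With any fixed positive excess, it decays exponentially in $t$.

## 5 A Single Resource

The preceding reductions use side resources to steer the agent. We finish by showing that the reward alone can do most of this work.

### 5.1 Complexity

**Theorem 4** *Fix an integer $t\ge2$ and $\varepsilon\in(0,1)$. For CMDPs with no side resources, critical costs in $\{0,1\}$, and rewards of both signs, it is NP-hard to tell (Y) from (N):*

> *(Y) Some deterministic policy has value at least $1-\varepsilon$ and has $C\le1$ on every run.*
>
> *(N) Every stationary policy satisfies $V(\pi)\le e\,t\,P_\pi(C\ge t)$.*

**Proof:** Let $R=366t$. The agent starts at the top of a shaft of length $N\ge(2R+1)/\varepsilon$. A breakdown earns $-R$. A passage that ends at the top ends the run, and one that ends at the bottom leads to a state $z$.

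The only action in $z$ earns 1 and costs 1. It ends the run with probability $1/t$, and otherwise starts a passage at the bottom of the shaft. All other rewards and costs are zero.

If $\mathcal F$ is splittable, an agent that always goes straight visits $z$ at most once and makes at most two passages. Its value is at least $1-1/N-2R/N\ge1-\varepsilon$, which proves (Y).

Suppose that $\mathcal F$ is far, and fix a stationary policy. Here $D$ is the probability of reaching $z$. A passage from bottom to top ends the run, so $U\le D$, and Lemma 3 gives $U\le121\Lambda$. Thus the probability that some passage from the bottom fails to return to $z$ is at most $U+\Lambda\le122\Lambda$.

The run ends through the action in $z$ with probability $E[C]/t$, so $D\ge E[C]/t$.

Toss in advance the independent coins that decide whether the successive executions of this action end the run. With probability

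$$D(1-1/t)^{t-1}\ge D/e,$$

the agent reaches $z$ and the first $t-1$ coins all say to continue. In that event $C\ge t$, unless a passage from the bottom fails to return. Therefore

$$P(C\ge t)\ge\frac{E[C]}{et}-122\Lambda.$$

Since $R\ge122\,e\,t$, we conclude that $V(\pi)=E[C]-R\Lambda\le e\,t\,P(C\ge t)$. ■

On these instances, (eq. 1) with $q=t$ and $p=1/t$ earns at least $1-\varepsilon$ and overruns with probability at most $1/t$. Taking $\varepsilon$ small shows that preserving the reward with overrun probability at most $\kappa/t$ is NP-hard for every constant $\kappa<1/e$.

### 5.2 Overrun Penalties

Dolgov and Durfee also propose to charge a penalty $W$ for an overrun [6, eq. 18]. They approximate the objective $V-W\,P(C\ge t)$ by its linear lower bound $V-(W/t)E[C]$. The resulting policy loses at most $W/t$ against any policy that always has $C\le1$.

This guarantee is also optimal up to a factor of $e$. In Theorem 4, take a rational $W$ slightly above $et$. The best penalized value of a stationary policy is at least $1-\varepsilon$ in case (Y), and at most 0 in case (N). Guaranteeing a loss of at most $\kappa W/t$ is therefore NP-hard for every constant $\kappa<1/e$.

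## 6 Summary

We have determined how far the overrun guarantee of Dolgov and Durfee can be improved in polynomial time for stationary policies, assuming P ≠ NP. With sufficiently many rigid side constraints it cannot be improved at all, even at constant horizon. When those constraints may be exceeded by a factor $\beta$, the threshold for unary costs and an integer safety factor $t$ is $1/(1+\beta+\dots+\beta^{t-1})$. With one resource and rewards of both signs, the best reward-preserving guarantee lies between $1/(et)$ and $1/t$.

Two questions remain open. The first is the exact constant for a single resource. The second is whether Theorems 2 and 4, whose instances contain cycles, extend to agents that can read a clock, as Theorem 1 does.
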